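\documentclass[12pt]{article}
\usepackage{times,amsmath,amssymb,amsthm}
\newcommand{\E}{{\rm E}}
\newcommand{\op}{o_{\rm P}}
\newcommand{\toP}{\stackrel{\rm P}{\longrightarrow}}
\begin{document}

\begin{center}
{\bfseries\Large A Penalized Least Squares Approach to the Asymptotics of Pseudo Mixed Model Prediction}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{quotation}\small
Pseudo mixed model prediction fits a random-intercept model to a regression whose categorical effects are in fact fixed. Sun, Zhang and Jiang (2024) justified the method by showing that the pseudo maximum likelihood estimators converge and that the resulting predictors are consistent in mean square. We give a short proof of both results. It rests on comparing the minimum of Henderson's penalized sum of squares with its value at the true parameters. This bounds the estimation errors for all values of the variance ratio at once, so a data-dependent ratio needs no separate treatment. The only probabilistic tools are Markov's inequality and the law of large numbers. The order of the mean squared error is also obtained, and a balanced example shows the role of the conditions.

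\medskip\noindent
{\it Key Words.} basic inequality, categorical predictors, penalized least squares, pseudo EBLUP, pseudo MLE
\end{quotation}

\section{Introduction}
The link between mixed model prediction (MMP) and penalized least squares goes back to Henderson (1950), whose estimates of the fixed and random effects minimize a residual sum of squares plus a quadratic penalty (e.g., Robinson 1991). The minimum value also yields the profile estimate of the error variance, a fact used in computation (e.g., Bates and DebRoy 2004). This formulation makes sense whether or not the effects are random.

Nonrandom effects arise in the pseudo MMP of Sun, Zhang and Jiang (2024; hereafter SZJ). Those authors group the observations of a regression by their categorical predictors and fit a linear mixed model (LMM) with one random intercept per group. Their Theorem 1 gives the limits of the pseudo maximum likelihood estimators (MLEs). Their Theorem 2 gives $L^2$ convergence of the pseudo empirical best linear unbiased predictors (EBLUPs). The proofs are in a supplement, which we have not seen. According to the main text (SZJ, secs. 4.1 and 5), they work from closed-form partitioned expressions for the generalized least squares estimators, in which the matrices depend on the estimated variance ratio.

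There are related results for models with real random effects. Lyu and Welsh (2022) obtain the limiting distribution of the MLEs by a uniform expansion of the score, assuming more than four moments and a growing number of groups. Chang, Huang and Ing (2021) show, under normality and near-orthogonality of the covariates, that the MLE of a variance component is close to the mean square of the realized effects. Neither result covers the assumptions of SZJ. Closest in spirit to our argument is Jiang, Jia and Chen (2001; see also Jiang 1999), who show that penalized estimates of fixed and random effects can be consistent regardless of the variance components at which they are computed. For the slopes, the large-group agreement of random-effects and fixed-effects estimators is classical (e.g., Maddala 1971).

The aim of this paper is to derive both theorems of SZJ from one chain of inequalities, (\ref{chain}) below. The chain combines Henderson's criterion with the standard ``basic inequality'' of penalized estimation (e.g., van de Geer 2000). Both devices are known; the contribution is their use to dispense with partitioned inverses, score expansions and any stage-by-stage analysis of the estimators.

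Section 2 derives the chain, and Section 3 illustrates it. The theorems are stated in Section 4. Section 5 treats the order of the mean squared error (MSE), Section 6 returns to the example, and Section 7 concludes. The proofs are in the Supplementary Materials at the end of the paper. For the two theorems, only Sections 2, 4, S.1 and S.2 are needed.

\section{A penalized least squares approach}
The data satisfy $y_i=\theta_i+\epsilon_i$, $1\le i\le N$, with
\begin{equation}\label{model}
\theta_i=b_0+x_i'b+\sum_{j=1}^q\sum_{l=1}^{C_j}a_{jl}1_{(c_{ij}=l)}.
\end{equation}
The vectors $x_i\in\mathbb R^p$ and the categorical variables $c_{ij}$ (main effects or interactions) are nonrandom. The errors form an i.i.d.\ sequence with mean $0$ and variance $\sigma^2$. The numbers of variables, $p$ and $q$, are fixed, while the numbers of categories may grow with $N$.

Observations that agree in all the indicators form a group. Let the groups be ${\cal G}_1,\dots,{\cal G}_K$, of sizes $n_1,\dots,n_K$, and put $n_*=\min_kn_k$. Averages over ${\cal G}_k$ are written $\bar y_k$, $\bar x_k$, and so on. Let $\alpha_k$ be the value of the double sum in (\ref{model}) on ${\cal G}_k$. We write $|\cdot|$ for the Euclidean norm and $\|a\|^2=|a|^2/K$ for $a\in\mathbb R^K$. Define
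\[
\bar\alpha=\frac1K\sum_{k=1}^K\alpha_k,\quad u=(\alpha_k-\bar\alpha)_{1\le k\le K},\quad G_K=\|u\|^2,\quad \beta^*=(b_0+\bar\alpha,b')'.
\]
If $X$ has rows $(1,x_i')$ and $Z$ is the $N\times K$ matrix of group indicators, then
\[
y=X\beta^*+Zu+\epsilon .
\]

The working LMM gives $y$ mean $X\beta$ and covariance matrix $RH$, where $H=I_N+hZZ'$. The $k$th diagonal block of $H^{-1}$ is $I_{n_k}-\gamma_k(h)n_k^{-1}1_{n_k}1_{n_k}'$, where, for $h>0$,
\begin{equation}\label{gamma}
\gamma_k(h)=\frac{hn_k}{1+hn_k},\qquad 0<1-\gamma_k(h)\le\frac1{hn_*}.
\end{equation}
Let $\hat\beta(h)=(\hat b_0(h),\hat b(h)')'$ minimize $(y-X\beta)'H^{-1}(y-X\beta)$, and let $N\hat R(h)$ be the minimum. (Assumption {\it A2} below gives $X$ full column rank for large $N$.) Put
\[
r_k(h)=\bar y_k-\hat b_0(h)-\bar x_k'\hat b(h),\qquad \hat\alpha_k(h)=\gamma_k(h)r_k(h).
\]

Henderson's criterion is
\[
F_h(\beta,a)=|y-X\beta-Za|^2+h^{-1}|a|^2 .
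\]
For fixed $\beta$ and $e=y-X\beta$, group $k$ contributes $\sum_{i\in{\cal G}_k}(e_i-a_k)^2+a_k^2/h$. This is smallest at $a_k=\gamma_k(h)\bar e_k$, where it equals $\sum_{i\in{\cal G}_k}e_i^2-\gamma_k(h)n_k\bar e_k^2$. These minima add up to $e'H^{-1}e$. Hence $F_h$ is minimized at $(\hat\beta(h),\hat\alpha(h))$, with value $N\hat R(h)$. Moreover,
\begin{equation}\label{zero}
\sum_{k=1}^K\hat\alpha_k(h)=0,
\end{equation}
because moving a nonzero average of $a$ into the intercept preserves the fit and lowers the penalty.

Denote the estimation errors, which depend on $h$, by
\[
\delta=(\delta_0,\delta_1')'=\hat\beta(h)-\beta^*,\qquad v=\hat\alpha(h)-u,\qquad d=X\delta+Zv,
\]
and let $P$ be the orthogonal projection onto the column space of $(X,Z)$. Then, for every $h>0$,
\begin{equation}\label{chain}
|\epsilon|^2-|P\epsilon|^2\;\le\;N\hat R(h)=|\epsilon-d|^2+\frac{|u+v|^2}{h}\;\le\;|\epsilon|^2+\frac{|u|^2}{h}.
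\end{equation}
The first inequality holds because $d$ is in the range of $P$. The second says that the minimum of $F_h$ is at most $F_h(\beta^*,u)$.

\section{A balanced example}
Let $p=1$, let every group have the same even size $n$, and let $x_i$ equal $1$ on half of each group and $-1$ on the other half. The two columns of $X$ are orthogonal eigenvectors of $H$, so $\hat\beta(h)$ is the ordinary least squares estimator for all $h$. With $\bar\epsilon=N^{-1}\sum_i\epsilon_i$, we have $\delta_0=\bar\epsilon$, $\delta_1=N^{-1}\sum_ix_i\epsilon_i$, $r_k=u_k+\bar\epsilon_k-\bar\epsilon$, and
\begin{equation}\label{balanced}
\hat R(h)=\frac{|\epsilon|^2-|P\epsilon|^2}{N}+\frac{\|r\|^2}{1+hn}.
\end{equation}
Thus, for bounded effects, the value of $h$ hardly matters once $hn$ is large. The chain (\ref{chain}) gives the same conclusion without balance or orthogonality.

\section{Asymptotic theory}
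\subsection{Limits of the pseudo MLEs}
The normal likelihood equations of the working LMM are
\begin{gather}
X'H^{-1}(y-X\beta)=0,\qquad NR=(y-X\beta)'H^{-1}(y-X\beta),\label{ml1}\\
\sum_{k=1}^K\frac{n_k}{1+hn_k}=\frac1R\sum_{k=1}^K\left(\frac{n_k}{1+hn_k}\right)^2\{\bar y_k-(1,\bar x_k')\beta\}^2.\label{ml2}
\end{gather}
For given $h$, the solution of (\ref{ml1}) is $(\hat\beta(h),\hat R(h))$. SZJ choose constants $h_N>0$ and make two passes through the equations, where $\vee$ denotes the maximum:

\smallskip\noindent
(a) Insert $\hat\beta(h_N),\hat R(h_N)$ in (\ref{ml2}), and call the root $\tilde h$.\\
(b) Set $(\hat b_0,\hat b')'=\hat\beta(\tilde h\vee h_N)$ and $\hat R=\hat R(\tilde h\vee h_N)$. Insert these in (\ref{ml2}), and call the root $\hat h$.

\smallskip\noindent
So that the estimators are always defined, let a pass return $h_N$ if (\ref{ml2}) is undefined or has no positive root. The assumptions are those of SZJ, with limits taken as $N\to\infty$.

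\smallskip\noindent
{\it A1.} The coefficients in (\ref{model}) are bounded, and $0<\sigma^2<\infty$.\\
{\it A2.} The $x_i$ are bounded. For some $\lambda>0$ and all large $N$, the smallest eigenvalue of $S=\sum_k\sum_{i\in{\cal G}_k}(x_i-\bar x_k)(x_i-\bar x_k)'$ is at least $\lambda N$.\\
{\it A3.} $h_N\to0$ and $h_Nn_*\to\infty$.

\smallskip
Since $|\alpha_k|\le q\max|a_{jl}|$, {\it A1} makes $\max_k|u_k|$ and $G_K$ bounded. By {\it A3}, $n_*\to\infty$. The number of groups may be bounded or not, and the group sizes may be arbitrarily unequal.

\medskip
{\bf Theorem 1} (SZJ). Suppose that {\it A1}--{\it A3} hold. Then
(i) $\hat b_0=b_0+\bar\alpha+\op(1)$;
(ii) $\hat b\toP b$;
(iii) $\hat R\toP\sigma^2$;
(iv) if $G_K$ is bounded away from zero, then with probability tending to one the equation in (b) has a root $\hat h$, and this root satisfies $\hat h=G_K/\sigma^2+\op(1)$.
Consequently, $\hat b_0\toP b_0+\alpha_0$ if $\bar\alpha\to\alpha_0$, and $\hat h\toP G/\sigma^2$ if $G_K\to G\in(0,\infty)$.

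\medskip
The proof, in Section S.1, gives more. The conclusions hold uniformly when $\tilde h\vee h_N$ is replaced by an arbitrary $h\ge h_N$, so they cover pass (a) and any further passes. Part (iv) holds for every root in $[h_N,\infty)$. Under the condition in (iv), with probability tending to one, (\ref{ml1}) and (\ref{ml2}) also have a simultaneous solution, which has the same limits.

\subsection{Mean square convergence of the pseudo EBLUPs}
For $h,t>0$ and $i\in{\cal G}_k$, define
\[
\hat\theta_i(h,t)=\hat b_0(h)+x_i'\hat b(h)+\gamma_k(t)r_k(h).
\]
The pseudo EBLUP is $\hat\theta_i=\hat\theta_i(\tilde h\vee h_N,\hat h\vee h_N)$. One may also recompute the coefficients at the final ratio, taking $h=t=\hat h\vee h_N$. All results below apply to both versions.

\medskip
{\bf Theorem 2.} Suppose that {\it A1}--{\it A3} hold. Then
\[
\max_{1\le i\le N}\E\Big[\sup_{h,t\ge h_N}\{\hat\theta_i(h,t)-\theta_i\}^2\Big]=O\left\{\frac1{n_*}+\frac1{(h_Nn_*)^2}\right\}.
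\]
In particular, for any measurable choice of roots, $\E(\hat\theta_i-\theta_i)^2\to0$ and $\hat\theta_i-\theta_i\toP0$ for every $i$.

\medskip
The last sentence is Theorem 2 of SZJ. The proof is in Section S.2.

\section{Order of the MSE}
SZJ remark, after their Theorem 2, that the MSE has order $n_*^{-1}$. For their suggested choice, $h_N$ proportional to $n_*^{-1/2}$, this is immediate from the bound above. For other choices it holds under the condition of Theorem 1(iv), as is proved in Section S.3.

\medskip
{\bf Corollary.} Suppose that {\it A1}--{\it A3} hold, that $G_K$ is bounded away from zero, and that each pass selects a root in $[h_N,\infty)$ whenever there is one. Then $\max_i\E(\hat\theta_i-\theta_i)^2=O(n_*^{-1})$.

\section{The balanced example revisited}
In the design of Section 3, insert $\hat\beta(h),\hat R(h)$ in (\ref{ml2}) and call the unknown $t$. The equation becomes
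\begin{equation}\label{balroot}
1+tn=n\|r\|^2/\hat R(h).
\end{equation}

First, $q$ cannot be allowed to grow freely in Theorem 1. Take $K=2$ and $q=n$ copies of one binary variable, each with coefficient $1$. Then $(\alpha_1,\alpha_2)=(n,0)$ and $\|r\|^2/n^2\toP1/4$. By (\ref{balanced}) and (\ref{balroot}), $1+(\tilde h\vee h_N)n\le n(1+h_Nn)=o(n^2)$. Using (\ref{balanced}) again gives $\hat R\toP\infty$.

Second, {\it A1}--{\it A3} alone do not give the order $n_*^{-1}$. Take $q=1$, $K=n$, $(\alpha_1,\dots,\alpha_K)=(1,0,\dots,0)$ and $h_N=n^{-3/4}$. Then $\E(n\|r\|^2)\le1+\sigma^2$ and $\hat R(h)\toP\sigma^2$ uniformly in $h\ge h_N$, so the roots of (\ref{balroot}) are $O_{\rm P}(n^{-1})$. With probability tending to one, both ratios in $\hat\theta_i$ therefore equal $h_N$. For $i\in{\cal G}_1$, identity (\ref{pred}) below gives $\hat\theta_i-\theta_i=-n^{-1/4}\{1+\op(1)\}$. Thus the term $(h_Nn_*)^{-2}=n^{-1/2}$ in Theorem 2 is attained.

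\section{Discussion and concluding remark}
The estimated ratio causes no difficulty here because the noise enters the bounds in (\ref{chain}) only through $|\epsilon|$ and $|P\epsilon|$, and neither depends on $h$. For the same reason, mean square convergence needs only two moments of the errors. The proof of Theorem 2 does not even use independence: uncorrelated errors with mean zero and variance $\sigma^2$ are enough.

\section*{Supplementary Materials}
Throughout, $N$ is large, and $M$ denotes a nonrandom constant that may change from line to line but does not depend on $N$, $i$, $h$ or $t$.

\subsection*{S.1\quad Proof of Theorem 1}
Let $\eta=|P\epsilon|/\sqrt{Kn_*}$. Since $P$ is nonrandom and has rank at most $K+p$,
\begin{equation}\label{eta}
\E\eta^2=\frac{\sigma^2\,{\rm tr}(P)}{Kn_*}\le\frac{(1+p)\sigma^2}{n_*}\to0 .
\end{equation}

{\it Part (iii).} Divide (\ref{chain}) by $N\ge Kn_*$ to get
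\begin{equation}\label{Rbound}
-\eta^2\le\hat R(h)-\frac{|\epsilon|^2}{N}\le\frac{G_K}{hn_*}.
\end{equation}
By (\ref{eta}), {\it A3} and the law of large numbers, $\hat R(h)\toP\sigma^2$ uniformly in $h\ge h_N$.

\smallskip
{\it Parts (i) and (ii).} Let $D=|d|/\sqrt{Kn_*}$, and let $\bar d$ be the vector of group means $\bar d_k=\delta_0+v_k+\bar x_k'\delta_1$. Splitting $|d|^2$ into its within-group and between-group parts and using {\it A2},
\[
D^2=\frac{\delta_1'S\delta_1+\sum_kn_k\bar d_k^2}{Kn_*}\ge\lambda|\delta_1|^2+\|\bar d\|^2 .
\]
By (\ref{zero}) and $\sum_ku_k=0$, the $v_k$ sum to zero, so
\[
\delta_0^2+\|v\|^2=\frac1K\sum_k(\delta_0+v_k)^2=\frac1K\sum_k(\bar d_k-\bar x_k'\delta_1)^2\le MD^2 .
\]
Thus $|\delta|+\|v\|\le MD$. Next, expand the squares in the second inequality of (\ref{chain}). Since $d'\epsilon=d'P\epsilon$, this gives $|d|^2\le2d'P\epsilon-2u'v/h$. By the Cauchy--Schwarz inequality,
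\[
D^2\le2D\eta+\frac{2\|u\|\,\|v\|}{hn_*}\le MD\left(\eta+\frac1{hn_*}\right).
\]
Therefore, for all $h>0$,
\begin{equation}\label{key}
|\hat\beta(h)-\beta^*|+\|\hat\alpha(h)-u\|\le M\left(\eta+\frac1{hn_*}\right).
\end{equation}
The right side is $\op(1)$ uniformly in $h\ge h_N$, which proves (i) and (ii).

\smallskip
{\it Part (iv).} We work on the event $\inf_{h\ge h_N}\hat R(h)>0$, whose probability tends to one. Insert $\hat\beta(h),\hat R(h)$ in (\ref{ml2}) and call the unknown $t>0$. Since $n_k/(1+tn_k)=\gamma_k(t)/t$ and $r_k(h)=\hat\alpha_k(h)/\gamma_k(h)$, the equation reads
\begin{equation}\label{fixed}
t=T(h,t),\qquad T(h,t)=\frac{\sum_k\{\gamma_k(t)/\gamma_k(h)\}^2\hat\alpha_k(h)^2}{\hat R(h)\sum_k\gamma_k(t)}.
\end{equation}
Uniformly in $k$ and $h\ge h_N$, we have $\gamma_k(h)\to1$ by (\ref{gamma}), $\|\hat\alpha(h)\|^2=G_K+\op(1)$ by (\ref{key}), and $\hat R(h)\toP\sigma^2$. Hence, with $h^*=G_K/\sigma^2$,
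\[
\omega=\sup_{h,t\ge h_N}|T(h,t)-h^*|=\op(1).
\]
As $h^*$ is bounded away from zero and $h_N\to0$, we have $h^*-\omega\ge h_N$ with probability tending to one. In that case, for every $h\ge h_N$, the continuous function $t\mapsto t-T(h,t)$ is nonpositive at $h^*-\omega$ and nonnegative at $h^*+\omega$, so it has a root between them. By the definition of $\omega$, every root in $[h_N,\infty)$ is within $\omega$ of $h^*$. Taking $h=\tilde h\vee h_N$ proves (iv). The same argument for $t\mapsto t-T(t,t)$ gives the simultaneous solution. \qed

\subsection*{S.2\quad Proof of Theorem 2}
Let $i\in{\cal G}_k$ and $\gamma=\gamma_k(t)$. Substituting $r_k(h)=u_k+\bar\epsilon_k-\delta_0-\bar x_k'\delta_1$ in the definition of $\hat\theta_i(h,t)$ gives the identity, also used by SZJ,
\begin{equation}\label{pred}
\hat\theta_i(h,t)-\theta_i=\gamma\bar\epsilon_k+(x_i-\gamma\bar x_k)'\delta_1+(1-\gamma)(\delta_0-u_k).
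\end{equation}
By (\ref{gamma}) and (\ref{key}),
\begin{equation}\label{predbound}
|\hat\theta_i(h,t)-\theta_i|\le|\bar\epsilon_k|+M\left(\eta+\frac1{hn_*}+\frac1{tn_*}\right).
\end{equation}
Take the supremum over $h,t\ge h_N$, square, and use $\E\bar\epsilon_k^2=\sigma^2/n_k$ and (\ref{eta}). \qed

\subsection*{S.3\quad Proof of the Corollary}
Let $(h,t)$ be either $(h_N,\tilde h\vee h_N)$ or $(\tilde h\vee h_N,\hat h\vee h_N)$. By (\ref{predbound}), it suffices to show that $\E\{(tn_*)^{-2}\}=O(n_*^{-1})$ in both cases. For large $N$ we have $G_K\ge g$ for some constant $g>0$, and $h_Nn_*\ge1$, so that $1/2\le\gamma_k\le1$ on $[h_N,\infty)$. By (\ref{key}), there is a constant $\kappa>0$ such that, for large $N$, $\eta\le\kappa$ implies $\|\hat\alpha(h)\|^2\ge g/2$. It then also implies $\hat R(h)>0$, by the equality in (\ref{chain}).

Suppose that $\eta\le\kappa$. Either $t=T(h,t)$, or there is no root in $[h_N,\infty)$ and $t=h_N$. In the second case the continuous function $s\mapsto s-T(h,s)$ has no zero on $[h_N,\infty)$ and is positive for large $s$, so it is positive at $t$. In both cases, (\ref{fixed}) and (\ref{Rbound}) give
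\[
t\ge T(h,t)\ge\frac{g}{8\hat R(h)}\ge\frac{g}{8(|\epsilon|^2/N+G_K)}.
\]
Since $tn_*\ge1$ always, Markov's inequality and (\ref{eta}) yield
\[
\E\{(tn_*)^{-2}\}\le\E\{(tn_*)^{-1}\}\le{\rm P}(\eta>\kappa)+\frac{8(\sigma^2+G_K)}{gn_*}=O(n_*^{-1}).
\]
This completes the proof. \qed

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Bates, D. M. and DebRoy, S. (2004), Linear mixed models and penalized least squares, {\it J. Multivariate Anal.} 91, 1--17.
\item Chang, C.-H., Huang, H.-C. and Ing, C.-K. (2021), Inference of random effects for linear mixed-effects models with a fixed number of clusters, arXiv:2103.15095.
\item Henderson, C. R. (1950), Estimation of genetic parameters (abstract), {\it Ann. Math. Statist.} 21, 309--310.
\item Jiang, J. (1999), Conditional inference about generalized linear mixed models, {\it Ann. Statist.} 27, 1974--2007.
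\item Jiang, J., Jia, H. and Chen, H. (2001), Maximum posterior estimation of random effects in generalized linear mixed models, {\it Statist. Sinica} 11, 97--120.
\item Lyu, Z. and Welsh, A. H. (2022), Increasing cluster size asymptotics for nested error regression models, {\it J. Statist. Plann. Inference} 217, 52--68; arXiv:2101.08951.
\item Maddala, G. S. (1971), The use of variance components models in pooling cross section and time series data, {\it Econometrica} 39, 341--358.
\item Robinson, G. K. (1991), That BLUP is a good thing: The estimation of random effects (with discussion), {\it Statist. Sci.} 6, 15--51.
\item Sun, H., Zhang, J. and Jiang, J. (2024), A random-effects approach to regression involving many categorical predictors and their interactions, arXiv:2409.09355.
\item van de Geer, S. (2000), {\it Empirical Processes in M-Estimation}, Cambridge University Press.
\end{list}

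\end{document}
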